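# Sharing the cost of stochastic lot-sizing under cost uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider single-item uncapacitated lot-sizing with known demands and uncertain costs. We ask whether the optimal expected cost can be recovered by fixed prices under which no group of risk-neutral customers would rather produce on its own. For deterministic costs this is known to be possible. We prove that it remains possible on every scenario tree if backlogging is prohibited and costs are non-speculative, and we construct the prices in $\mathcal O(NT)$ time for $N$ nodes and $T$ periods. If either assumption is dropped, the core of the cost-sharing game can be empty with two scenarios and three customers. For the two-stage problem with backlogging, non-speculative costs and $p$ first-stage periods, a subsidy of $p/(2p+2)$ times the expected setup cost of period $p+1$ always restores stability. No factor below $1/4$ suffices for any $p\ge1$, so the bound is sharp for $p=1$.

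**Keywords** Lot-sizing · Stochastic programming · Cooperative games · Cost allocation

## 1 Introduction

The uncapacitated lot-sizing problem (Wagner and Whitin 1958) balances setup costs against the cost of carrying stock over $T$ periods. A manufacturer who works on firm orders knows the demands, but may not know future material prices or interest rates. Zhou and Guan (2013) modeled this situation as a two-stage stochastic program with deterministic demands, backlogging and uncertain costs, and extended the Wagner-Whitin cost condition to it.

Because the orders in this model are known, they can be priced before any uncertainty is resolved. This raises a question. Are there prices that recover the optimal expected cost and charge no group of customers more than it would expect to spend alone? A group that leaves can also adapt its production to the costs it observes. Such prices give an allocation in the core of the associated cooperative game.

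For deterministic lot-sizing, van den Heuvel et al. (2007) proved that the core is nonempty. Chen and Zhang (2016) computed a core allocation in polynomial time for concave ordering costs with backlogging, following the duality approach of Owen (1975). They need no Wagner-Whitin condition. Gopaladesikan et al. (2012) gave a primal-dual algorithm, and Toriello and Uhan (2014) found payments that remain stable over time.

For stochastic models, Chen and Zhang (2009) treated inventory centralization, including a single order with concave cost. Toriello and Uhan (2017) treated multi-stage linear programming games, which have no setup decisions. With setups on a scenario tree, polynomial algorithms (Guan and Miller 2008) and integral extended formulations (Zhao and Guan 2014) are available for the optimization problem. However, the usual facility location reformulation is not integral on trees in general (Guan et al. 2006). To our knowledge, the core under cost uncertainty with known demands has not been studied.

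In this paper, we obtain three results.

1. Without backlogging and with non-speculative costs, stable prices recover the whole expected cost on every scenario tree, for arbitrary nonnegative setup costs. They are computed in $\mathcal O(NT)$ time (Proposition 2). Payments can also be arranged to remain stable at every node (Proposition 3).
2. Speculation and backlogging are both harmless in the deterministic game, but each can make the core empty under cost uncertainty (Propositions 4 and 5). With backlogging, this happens even under Zhou and Guan's full Wagner-Whitin condition.
3. In the two-stage model with backlogging and non-speculative costs, the unrecoverable cost is at most $p/(2p+2)$ times the expected setup cost of period $p+1$, whatever the horizon, the demands and the number of scenarios (Proposition 6). The factor is sharp for $p=1$. For larger $p$, the best factor lies between $1/4$ and $p/(2p+2)$.

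Section 2 defines the model and stable prices. Section 3 treats the problem without backlogging, and Sect. 4 the problem with backlogging. Section 5 concludes.

## 2 Mathematical formulation

Table 1 lists the notation. The root is node 1, its parent is a dummy node 0, and all leaves lie in period $T$. Every cost parameter is nonnegative and **already multiplied by the probability of its node**.

**Table 1** Notation

| Notation | Representation |
|---|---|
| $\mathcal V$, $N$ | The set of nodes and its size |
| $t(i)$, $a(i)$, $\mathcal C(i)$ | The period, parent and children of node $i$ |
| $d_t\ge0$ | The demand in period $t$, the same in all scenarios |
| $\beta_i,\alpha_i,h'_i,b'_i$ | The setup cost and the unit production, inventory and backlogging costs |
| $z_i,x_i,s_i,\ell_i$ | The setup decision and the production, inventory and backlogging levels |
| $p$, $W$, $q_w$ | In a two-stage tree: the branching node (in period $p$), the number of scenarios, and the first second-stage node of scenario $w$ |

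As in Zhou and Guan (2013), we eliminate the production cost by setting
$$h_i=h'_i+\alpha_i-\sum_{j\in\mathcal C(i)}\alpha_j,\qquad b_i=b'_i-\alpha_i+\sum_{j\in\mathcal C(i)}\alpha_j .$$
The optimal expected cost is then $\sum_i\alpha_id_{t(i)}+v(d)$, where
$$\begin{aligned}v(d)=\min\ &\sum_{i\in\mathcal V}(h_is_i+b_i\ell_i+\beta_iz_i)\\ \text{s.t. }&x_i+s_{a(i)}+\ell_i=d_{t(i)}+s_i+\ell_{a(i)},\\ &x_i=0\text{ if }z_i=0,\qquad x_i,s_i,\ell_i\ge0,\quad z_i\in\{0,1\},\quad i\in\mathcal V,\end{aligned}\tag{1}$$
and $s_0=\ell_0=0$. In the problem *without backlogging* we also require $\ell=0$. The term $\sum_i\alpha_id_{t(i)}$ is linear in $d$ and can be passed on to the customers directly, so only $v(d)$ has to be shared.

**Definition 1** Costs are *non-speculative* if $h_i\ge0$ for all $i$ and, when backlogging is allowed, $b_i\ge0$ for all $i$. They are *Wagner-Whitin costs* in the sense of Zhou and Guan (2013) if, in addition, $\beta_i\ge\sum_{j\in\mathcal C(i)}\beta_j$ for all $i$.

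**Definition 2** A price vector $\pi\in\mathbb R^T$ is *stable* for $d$ if $\pi\cdot d'\le v(d')$ whenever $0\le d'\le d$. The *deficit* is
$$\Delta=v(d)-\max\{\pi\cdot d:\pi\text{ is stable}\}.$$

Suppose $d=\sum_ud^u$ is split among customers $u$ with $d^u\ge0$. A *core allocation* divides $v(d)$ so that no group $U$ pays more than $v(\sum_{u\in U}d^u)$. If $\Delta=0$, then optimal stable prices give a core allocation $(\pi\cdot d^u)_u$ for every such split.

We assume $d\neq0$. For a set $S$ of periods with positive demand, $v(S)$ denotes the value of (1) when only the demands in $S$ are kept. An *$r$-cover* is a list $S_1,\dots,S_m$ of such sets in which every period with positive demand occurs exactly $r$ times.

A *rule* is a set of nodes with at most one node on each root-leaf path. If one unit due in period $t$ is produced at the nodes of a rule, it costs:

- $h_i$ at each node with $t(i)<t$ by which it has been produced;
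- $b_i$ at each node with $t(i)\ge t$ by which it has not been produced (or $\infty$ if backlogging is prohibited).

Let $\gamma_Z(t)$ be the least such cost over rules contained in $Z\subseteq\mathcal V$. We write $\beta(Z)=\sum_{i\in Z}\beta_i$ and use $0\cdot\infty=0$. The next proposition records two standard facts. The second is the duality argument of Bondareva (1963) and Shapley (1967).

**Proposition 1** *Suppose costs are non-speculative.*

*(a) For every $d'\ge0$, $v(d')=\min_Z\{\beta(Z)+\sum_td'_t\gamma_Z(t)\}$.*

*(b) A vector $\pi$ is stable if and only if $\sum_{t\in S}\pi_td_t\le v(S)$ for all $S$. Moreover, $\Delta$ is the maximum of $v(d)-\frac1r\sum_jv(S_j)$ over all $r\ge1$ and all $r$-covers.*

*Proof* (a) Producing each period's demand by its best rule in $Z$ gives a feasible solution with the stated cost.

Conversely, take a feasible solution and let $Z=\{i:z_i=1\}$. Let $X_i$ be its cumulative production at node $i$, and let $D_t=d'_1+\dots+d'_t$. To each $\xi\in(D_{t-1},D_t]$ assign the due period $t$ and the rule consisting of the first nodes with $X_i\ge\xi$. This rule lies in $Z$. The units held at node $i$ have measure at most $(X_i-D_{t(i)})^+\le s_i$. Those backlogged have measure $(D_{t(i)}-X_i)^+\le\ell_i$. Integrating over $\xi$ proves (a).

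(b) For fixed $Z$, the function $\beta(Z)+\sum_td'_t(\gamma_Z(t)-\pi_t)$ attains its minimum over $0\le d'\le d$ at a vertex. This proves the first statement. By linear programming duality,
$$v(d)-\Delta=\min\Big\{\sum_S\mu_Sv(S):\ \mu\ge0,\ \sum_{S\ni t}\mu_S=1\text{ whenever }d_t>0\Big\}.$$
The rational feasible points correspond to $r$-covers, and an optimal vertex is rational. □

Thus, with one customer per period, $\Delta$ is the least subsidy that makes the core nonempty, known as the cost of stability (Bachrach et al. 2009).

*Example 1* Take $T=3$, unit demands, $\alpha=0$, and two equally likely scenarios with paths $1,2,4$ and $1,3,5$. Let $\beta_1=\beta_2=\beta_4=1$ and $h_3=1$. All other setup and inventory costs are zero, and every $b_i$ equals 2.

Omitting the root setup costs at least 2, and so does adding a setup at node 2 or 4 to it. In the remaining case the cost is at least $1+(x_1-2)^++2(3-x_1)^+\ge2$. Producing everything at the root costs 2. Hence $v(d)=2$, with or without backlogging. If the scenario were known in advance, the cost would be 1. Averaging the deterministic core allocations of the scenarios therefore recovers only half of the cost.

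*Remark 1* We do not derive prices from the extended formulation of Zhou and Guan (2013), because as stated it does not enforce $x\ge0$. In Example 1 and their notation, it admits $z_1=z_3=z_5=f_2=f_4=1$, $s_1=2$, $s_2=1$, with all other components of $(f,g,z,s,\ell)$ zero. This point has cost 1 and corresponds to $x_3=-1$.

## 3 Stable prices without backlogging

In this section backlogging is prohibited. Except in Proposition 4, we assume $h\ge0$. We give every node a real *cutoff* $\lambda_i$ and charge its inventory cost to the later demands up to that cutoff, whether or not they are actually held there.

A *level policy* consists of an integer $L_0\ge0$ and integers $L_i$ with $\max\{L_{a(i)},t(i)\}\le L_i\le T$. Node $i$ produces the demands of periods $L_{a(i)}+1,\dots,L_i$. For real $\lambda\in[0,T]$, let
$$\varphi_t(\lambda)=\min\{1,(\lambda-t+1)^+\},\qquad H_i(\lambda)=h_i\sum_{t>t(i)}d_t\varphi_t(\lambda).$$
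Then $H_i(L)$ is the inventory cost of level $L$ at node $i$.

**Backward pass.** We run the usual dynamic program (cf. Guan and Miller 2008). For integers $L$,
$$\begin{aligned}P_i(L)&=H_i(L)+\sum_{j\in\mathcal C(i)}Q_j(L),&&t(i)\le L\le T,\\ M_i(L)&=\min\{P_i(L'):\max\{L,t(i)\}\le L'\le T\},&&0\le L\le T,\\ Q_i(L)&=\min\{P_i(L),\ \beta_i+M_i(L)\},&&t(i)-1\le L\le T,\end{aligned}$$
where $P_i(t(i)-1)=\infty$. Here $Q_i$ and $P_i$ are the costs-to-go before and after production at node $i$.

Extend $M_i$ to $[0,T]$ by linear interpolation, and define
$$A_i(\lambda)=H_i(\lambda)+\sum_{j\in\mathcal C(i)}M_j(\lambda).$$
The functions $H_i$ and $M_j$ are nondecreasing. Also $Q_j\ge M_j$, with equality at $T$. Hence $P_i(L')\ge A_i(L)$ for $L'\ge\max\{L,t(i)\}$, and so
$$A_i\le M_i\ \text{ on }[0,T],\qquad A_i(T)=M_i(T).\tag{2}$$

**Forward pass.** Let $t_1$ be the first period with positive demand, and set $\lambda_0=t_1-1$. Moving down the tree, choose $\lambda_i\in[\lambda_{a(i)},T]$ such that
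$$A_i(\lambda_i)=M_i(\lambda_{a(i)}).\tag{3}$$
Such a value exists by continuity, since (2) gives $A_i(\lambda_{a(i)})\le M_i(\lambda_{a(i)})\le A_i(T)$. Finally, let $\kappa=Q_1(\lambda_0)-M_1(\lambda_0)\ge0$ and
$$\pi_t=\frac{\kappa}{d_{t_1}}\mathbf 1[t=t_1]+\sum_{i\in\mathcal V:\,t(i)<t}h_i\,\varphi_t(\lambda_i).\tag{4}$$
In Example 1 without backlogging, $\lambda_i=3$ for all $i\in\mathcal V$, and $\pi=(1,0,1)$.

**Proposition 2** *Suppose backlogging is prohibited and costs are non-speculative. On every scenario tree, the prices (4) are nonnegative and stable, and $\pi\cdot d=v(d)$. They can be computed with $\mathcal O(NT)$ arithmetic operations. In particular, the core is nonempty for every split of $d$ among customers.*

*Proof* Nonnegativity is clear, and the computation takes $\mathcal O(T)$ operations per node and edge. Summing (3) over all nodes gives
$$\sum_{i\in\mathcal V}H_i(\lambda_i)=M_1(\lambda_0).\tag{5}$$
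Thus $\pi\cdot d=Q_1(\lambda_0)$. This is the cost of a feasible solution, so $\pi\cdot d\ge v(d)$. It remains to prove stability, which also gives the reverse inequality.

For integer $\lambda$, define
$$\bar P_i(L,\lambda)=\begin{cases}P_i(L),&\lambda\ge L,\\ M_i(\lambda),&\lambda<L,\end{cases}\qquad \bar Q_i(L,\lambda)=\begin{cases}Q_i(L),&\lambda\ge L,\\ M_i(\lambda),&\lambda<L,\end{cases}$$
and interpolate linearly in $\lambda$. We use two claims.

*Claim 1.* If $L\ge t(i)-1$ and $L'\ge\max\{L,t(i)\}$, then for all $\lambda$,
$$\bar Q_i(L,\lambda)\le\beta_i\mathbf 1[L'\ne L]+\bar P_i(L',\lambda).$$

*Claim 2.* If $L\ge t(i)$, then
$$\bar P_i(L,\lambda_{a(i)})\le H_i(\min\{L,\lambda_i\})+\sum_{j\in\mathcal C(i)}\bar Q_j(L,\lambda_i).$$

*Proof of Claim 1.* It suffices to consider integer $\lambda$.

- If $\lambda<L$, both barred terms equal $M_i(\lambda)$.
- If $\lambda\ge L'$, the claim follows from the definition of $Q_i$.
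- If $L\le\lambda<L'$, then $Q_i(L)\le\beta_i+M_i(L)\le\beta_i+M_i(\lambda)$.

*Proof of Claim 2.* If $\lambda_i\ge L$, the right side is $P_i(L)$. The left side is at most $P_i(L)$, because $M_i(\lambda)\le P_i(L)$ for $\lambda\le L$.

Otherwise $\lambda_{a(i)}\le\lambda_i<L$, and the two sides are
$$M_i(\lambda_{a(i)})+\varphi_L(\lambda_{a(i)})\,[P_i(L)-M_i(L)]\quad\text{and}\quad A_i(\lambda_i)+\varphi_L(\lambda_i)\,[P_i(L)-A_i(L)].$$
The first terms agree by (3). The claim follows because $\varphi_L$ is nonnegative and nondecreasing, and $A_i(L)\le M_i(L)\le P_i(L)$.

Now take any level policy. Apply Claim 1 with $(L,L',\lambda)=(L_{a(i)},L_i,\lambda_{a(i)})$ and Claim 2 with $L=L_i$. Summing over all nodes gives
$$\bar Q_1(L_0,\lambda_0)\le\sum_i\beta_i\mathbf 1[L_i\ne L_{a(i)}]+\sum_iH_i(\min\{L_i,\lambda_i\}).\tag{6}$$

Let $S\neq\emptyset$. By Proposition 1(a), there is an optimal solution $(x,s,z)$ for $S$ that produces each demand according to a rule. Let $L_i+1$ be the first period of $S$ whose demand has not been produced by node $i$, with $L_i=T$ if there is none. Put $L_0=\min S-1$. Since there is no backlogging, these numbers form a level policy. Moreover,
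$$z_i\ge\mathbf 1[L_i\ne L_{a(i)}],\qquad s_i\ge\sum_{t\in S,\ t(i)<t\le L_i}d_t.\tag{7}$$

Split the charges of node $i$ in (4) into periods $t\le L_i$ and periods $t>L_i$. Using (7) and then (5), we obtain
$$\begin{aligned}\sum_{t\in S}\pi_td_t&\le\kappa\mathbf 1[t_1\in S]+\sum_ih_is_i+\sum_i\big[H_i(\lambda_i)-H_i(\min\{L_i,\lambda_i\})\big]\\&=\kappa\mathbf 1[t_1\in S]+M_1(\lambda_0)-\sum_iH_i(\min\{L_i,\lambda_i\})+\sum_ih_is_i.\end{aligned}$$
If $t_1\in S$ then $L_0=\lambda_0$, and otherwise $L_0>\lambda_0$. In both cases the first two terms add up to $\bar Q_1(L_0,\lambda_0)$. By (6) and (7), the whole expression is at most $\sum_i(\beta_iz_i+h_is_i)=v(S)$. Proposition 1(b) now gives stability. □

A group might still wish to leave after observing favorable costs. Node-dependent payments prevent this. The following is the scenario tree analogue of the strong sequential core studied by Toriello and Uhan (2014).

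**Proposition 3** *Under the assumptions of Proposition 2, split $d$ among any customers, follow an optimal level policy, and let each customer own the stock produced for it. Then there are payments, possibly negative, that add up to the cost incurred at each node, such that no group can reduce its expected remaining cost by leaving with its stock on arrival at any node.*

*Proof* A group with demand $d'$ arrives at node $i$ holding exactly its demands for periods $t(i),\dots,L_{a(i)}$. It cannot avoid carrying this stock. Its optimal cost on the subtree of $i$ is therefore a linear function of $d'$ plus the value of (1) on that subtree, with no initial stock and only the demands after period $L_{a(i)}$.

By Proposition 2, there is a linear function $\Lambda_i(d')$ that is at most this optimal cost for all $0\le d'\le d$, with equality at $d$. At node $i$, charge customer $u$ the probability-weighted amount
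$$\Lambda_i(d^u)-\sum_{j\in\mathcal C(i)}\Lambda_j(d^u).$$
A group's payments over the subtree of $i$ add up to $\Lambda_i(d')$, so it does not gain by leaving. An optimal solution is optimal on every subtree given the entering stock. Hence $\Lambda_i(d)$ is its cost on the subtree of $i$, and the payments at node $i$ add up to its cost at that node. □

In the deterministic game the condition $h\ge0$ is unnecessary. Here it cannot be dropped, even at a single node.

**Proposition 4** *There is a two-stage instance without backlogging, with two scenarios, three customers and $h_i\ge0$ except at the root, whose core is empty.*

*Proof* Let $p=1$, $d=(0,1,1,1)$ and $h'=0$, with one customer for each of periods 2, 3 and 4. The root has $(\beta_1,\alpha_1)=(3,3)$. The other pairs $(\beta_i,\alpha_i)$ are as follows.

| | Period 2 | Period 3 | Period 4 |
|---|---|---|---|
| Scenario 1 | (0, 3) | (3, 0) | (0, 0) |
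| Scenario 2 | (1, 2) | (3, 0) | (3, 0) |

Only $h_1=-2$ is negative. We work with total costs, since the linear term does not affect whether the core is empty.

For fixed setups, the cumulative productions satisfy difference constraints with integer data, so we may take $x_1$ to be an integer. For $x_1=0,1,2,3$, the least costs of the root and the two scenarios are
$$0+6+6,\qquad6+3+3,\qquad9+0+3,\qquad12+0+0.$$
Larger values of $x_1$ cost more, so the optimum is 12.

The group $\{2,3\}$ can be served for 9 at the root. Without a root setup, $\{2,4\}$ can be served for $3+5$, and $\{3,4\}$ for $3+3$. Adding the three core inequalities would give $24\le23$. □

## 4 The subsidy needed with backlogging

We now turn to the two-stage model with backlogging. Let
$$B=\sum_{w=1}^W\beta_{q_w}$$
be the expected setup cost of period $p+1$. Under Wagner-Whitin costs, $B$ is at most the cost of any first-stage setup.

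**Proposition 5** *For every $p\ge1$ and $K>2$, there is a two-stage instance with backlogging, Wagner-Whitin costs, two scenarios and three customers whose core is empty and for which $\Delta\ge\big(\frac14-\frac1{2K}\big)B>0$.*

*Proof* First let $p=1$ and $d=(1,0,K,1)$, with one customer for each of periods 1, 3 and 4. Take $\alpha=0$ and $(\beta_1,h_1,b_1)=(2,0,1)$. The costs in periods $(2,3,4)$ are as follows.

| | $\beta$ | $h$ | $b$ |
|---|---|---|---|
| Scenario 1 | $(1,1,1)$ | $(1/K,0,0)$ | $(1,1,1)$ |
| Scenario 2 | $(1,1,0)$ | $(0,1,0)$ | $(0,1/K,1)$ |

These are Wagner-Whitin costs, and $B=2$. We show that $v(d)\ge4$. By Proposition 1(a), we may assume that each demand is produced according to a rule.

*Case 1: the root is not set up.* Backlogging at the root costs 1. Scenario 2 pays at least 1, for a setup in period 2 or 3 or for backlogging $K$ units in period 3. Scenario 1 pays at least 2:

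- With two or more setups, this is immediate.
- With no setup in period 2, it pays 1 for backlogging there and at least 1 in period 3.
- With a setup in period 2 only, it also pays at least 1 for holding or backlogging the $K$ units.

*Case 2: the root is set up, at cost 2.* If the $K$ units are not produced there, each scenario pays at least 1 for a setup or for backlogging them. If they are produced there, holding them costs 1 in scenario 1. The last unit then adds at least 1. Either it is produced at the root and held in period 3 of scenario 2, or it needs a setup or backlogging in scenario 1.

Next we bound the costs of the three pairs.

- Producing at the root gives $v(\{1,3\})\le3$.
- Backlogging at the root, then producing in period 2 of scenario 1 and period 4 of scenario 2, gives $v(\{1,4\})\le2+2/K$.
- Setting up in period 3 of both scenarios, and using the free setup, gives $v(\{3,4\})\le2$.

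The pairs form a 2-cover, so $\Delta\ge4-\frac12(7+2/K)=\frac12-\frac1K$. For $p>1$, prepend $p-1$ periods with zero demand, setup cost 2 and $h=b=0$. None of these values changes. □

**Proposition 6** *For every two-stage instance with backlogging and non-speculative costs,*
$$\Delta\le\frac{p}{2p+2}\,B.$$
*For $p=1$ the factor $1/4$ is best possible, even for Wagner-Whitin costs.*

*Proof* Sharpness follows from Proposition 5. For the upper bound, we convert optimal solutions for an $r$-cover into solutions for $d$.

Let $h^w_u$ and $b^w_u$ be the costs in period $u$ of scenario $w$, where each first-stage cost is divided equally among the $W$ scenarios. For periods $1\le i\le T+1$ and $1\le t\le T$, put
$$c^w(i,t)=\sum_{u=i}^{t-1}h^w_u+\sum_{u=t}^{i-1}b^w_u,\qquad c(i,t)=\sum_wc^w(i,t),$$
with empty sums equal to zero. A free setup in period $T+1$ stands for never producing.

Let $X$ be a set of first-stage nodes. Let $Y$ be a set of second-stage nodes, with periods $Y^w$ in scenario $w$. Then
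$$\gamma_X(t)=\min_{i\in X}c(i,t),\qquad\gamma_Y(t)=\sum_w\min_{i\in Y^w\cup\{T+1\}}c^w(i,t),\qquad\gamma_{X\cup Y}=\min\{\gamma_X,\gamma_Y\}.$$
Here and in the Appendix, the option of never producing is counted in $\gamma_Y$ only, so $\gamma_X=\infty$ if $X=\emptyset$.

The difference $c^w(i+1,t)-c^w(i,t)$ equals $b^w_i$ for $t\le i$ and $-h^w_i$ for $t>i$. Hence each $c^w$, and also $c$, has the following properties.

- **(U)** $c^w(i,t)$ is nonincreasing in $i$ for $i\le t$ and nondecreasing in $i$ for $i\ge t$.
- **(M)** For $i\le i'$, the difference $c^w(i',t)-c^w(i,t)$ is nonincreasing in $t$.

The next claim, proved in the Appendix, says that nothing is lost once the first-stage setups are fixed.

*Claim 3.* Let $X$ be a first-stage set, and let $Y_1,\dots,Y_m$ be second-stage sets with $m\ge r$. Let $\sigma(t)$ be the sum of the $r$ smallest entries in the list consisting of $\gamma_{Y_1}(t),\dots,\gamma_{Y_m}(t)$ and $r$ copies of $\gamma_X(t)$. Then
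$$v(d)\le\beta(X)+\frac1r\Big[\sum_j\beta(Y_j)+\sum_td_t\sigma(t)\Big].$$

Take an $r$-cover $S_1,\dots,S_m$ attaining $\Delta$. Let $X_j\cup Y_j$ be an optimal setup set for $S_j$, split by stage. List all setups of $X_1,\dots,X_m$ in order of time, with multiplicity. Deal them cyclically into $r$ classes $X'_1,\dots,X'_r$, as is customary for systems with the consecutive ones property.

Let $\tau_k$ be the last period in $X'_k$, with $\tau_k=0$ if the class is empty, and put
$$e_k=|\{k':\tau_{k'}>\tau_k\}|.$$
Let $Y_0=\{q_1,\dots,q_W\}$. Then $\beta(Y_0)=B$ and $\gamma_{Y_0}(t)\le c(p+1,t)$.

For each $k$, apply Claim 3 to $X'_k$ and the sets $Y_1,\dots,Y_m$ together with $e_k$ copies of $Y_0$. Call the resulting function $\sigma_k$. Averaging over $k$ gives
$$v(d)\le\frac1r\sum_j\beta(X_j\cup Y_j)+\frac1{r^2}\sum_td_t\sum_k\sigma_k(t)+\frac B{r^2}\sum_ke_k.\tag{8}$$

*Claim 4.* If $d_t>0$, then $\frac1r\sum_k\sigma_k(t)\le\sum_{j:\,t\in S_j}\gamma_{X_j\cup Y_j}(t)$.

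*Proof of Claim 4.* For $\theta\ge0$, let
$$n_1=|\{k:\gamma_{X'_k}(t)\le\theta\}|,\qquad n_2=|\{j\in\{1,\dots,m\}:\gamma_{Y_j}(t)\le\theta\}|.$$
By (U), the listed first-stage setups with $c(i,t)\le\theta$ are consecutive. So $n_1$ is the smaller of their number and $r$. Consequently, at most $n_1+n_2$ of the $r$ terms on the right side of the claim are at most $\theta$. The right side is therefore at least $\int_0^\infty(r-n_1-n_2)^+\,d\theta$.

On the other hand,
$$\sigma_k(t)\le\int_0^\infty\mathbf 1[\gamma_{X'_k}(t)>\theta]\,\big(r-n_2-e_k\mathbf 1[c(p+1,t)\le\theta]\big)^+d\theta .$$
It suffices to show that the average of these integrands over $k$ is at most $(r-n_1-n_2)^+$.

*Case 1: $\theta<c(p+1,t)$.* By (U), $n_2=0$ if $t\le p$, and $n_1=0$ if $t>p$. The average is $(r-n_1)(r-n_2)^+/r$, which equals $(r-n_1-n_2)^+$ in both situations.

*Case 2: $\theta\ge c(p+1,t)$.* The periods $i$ with $c(i,t)\le\theta$ form an interval containing $p+1$. A class $X'_k$ that misses this interval ends before it begins, and hence before the end of each of the $n_1$ classes that meet it. Thus $e_k\ge n_1$ for every such class, and every integrand is at most $(r-n_1-n_2)^+$. This proves Claim 4.

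By (8), Claim 4 and Proposition 1, we have $\Delta\le B\sum_ke_k/r^2$. Let $r_\tau$ be the number of classes with $\tau_k=\tau$, for $\tau=0,\dots,p$. The sum $\sum_ke_k$ counts the pairs of classes with different last periods. By the Cauchy-Schwarz inequality,
$$\sum_ke_k=\frac12\Big(r^2-\sum_{\tau=0}^pr_\tau^2\Big)\le\frac{r^2}2\Big(1-\frac1{p+1}\Big)=\frac{p\,r^2}{2p+2}.\qquad\square$$

## 5 Conclusion

With known demands, non-speculative costs and no backlogging, fixed stable prices recover the optimal expected cost on every scenario tree. One forward pass after the dynamic program finds them. Under cost uncertainty, either speculation or backlogging can make the core empty. In the two-stage model with backlogging and non-speculative costs, at most half of one expected setup cost is needed to restore stability.

Two questions remain open. For $p\ge2$, we have only placed the best subsidy factor between $1/4$ and $p/(2p+2)$. Also, Proposition 6 is an existence result, and we have not given a polynomial algorithm for prices that meet its bound.

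## Appendix: Proof of Claim 3

Suppose first that $X\ne\emptyset$. By (M), $\gamma_{Y_j}(t)-c(i,t)$ is nonincreasing in $t$ for each $i\le p$, because it is a sum of minima of nonincreasing functions. Taking the maximum over $i\in X$ shows that $\gamma_{Y_j}-\gamma_X$ is nonincreasing. Hence there is $L_j\in\{0,\dots,T\}$ such that $\gamma_{Y_j}(t)<\gamma_X(t)$ exactly when $t>L_j$. If $X=\emptyset$, this holds with $L_j=0$.

Renumber so that $L_1\le\dots\le L_m$, and put $L=L_r$. For $t\le L$, only sets among $Y_1,\dots,Y_{r-1}$ can be cheaper than $X$, so
$$\sigma(t)=\sum_{k=1}^r\min\{\gamma_X(t),\gamma_{Y_k}(t)\}.$$
For $t>L$, at least $r$ sets are cheaper than $X$, so $\sigma(t)$ is the sum of the $r$ smallest values $\gamma_{Y_j}(t)$.

We redistribute the setups of $Y_1,\dots,Y_m$, using each copy at most once, into sets $Y'_1,\dots,Y'_r$ such that
$$\gamma_{Y'_k}(t)\le\gamma_{Y_k}(t)\qquad\text{for }t\le L,\ k\le r,\tag{9}$$
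$$\sum_{k=1}^r\gamma_{Y'_k}(t)\le\sum_{j\in J}\gamma_{Y_j}(t)\qquad\text{for }t>L,\ J\subseteq\{1,\dots,m\},\ |J|=r.\tag{10}$$
These inequalities give $\sum_k\gamma_{X\cup Y'_k}(t)\le\sigma(t)$ for all $t$. Claim 3 then follows by averaging the bound of Proposition 1(a) over the sets $X\cup Y'_k$.

If $L=T$, take $Y'_k=Y_k$. Otherwise, we establish (9) and (10) for the terms of each scenario $w$ separately. Setups of different sets $Y_j$, including their free setups in period $T+1$, are treated as distinct objects.

*Step 1: the pool.* Let $f_j(t)$ be the earliest setup of $Y_j$ in scenario $w$ that minimizes $c^w(\cdot,t)$. By (M), its period is nondecreasing in $t$. Form the pool
$$\Pi=\{f_j(t):1\le j\le m,\ L<t\le T\},$$
which has at least $m\ge r$ elements. Sort it by period and color it cyclically with $r$ colors.

By (U), for each $t$ the $r$ smallest values of $c^w(\cdot,t)$ on $\Pi$ are attained by $r$ consecutive elements, one of each color. For $t>L$, the elements $f_j(t)$ with $j\in J$ are $r$ distinct members of $\Pi$. Hence the color classes satisfy (10) in scenario $w$.

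*Step 2: two dominance relations.* Let $I$ be a block of $r$ consecutive elements attaining the $r$ smallest values for period $L+1$. By (M):

- every element of $I$ is at least as cheap as every element before $I$, for all $t>L$;
- every element of $I$ is at least as cheap as every element after $I$, for all $t\le L$.

Remove from the pool all elements before $I$. By the first relation, the color classes still satisfy (10).

*Step 3: the assignment.* For each $k\le r$ with $f_k(L+1)\in I$, give $Y'_k$ the color class of that element. These classes are distinct. Assign the remaining classes one-to-one to the remaining indices $k\le r$. In addition, give $Y'_k$ every setup $f_k(t)$ with $t\le L$ that is not in the remaining pool. No setup is used twice, and (10) holds.

To check (9), let $t\le L$ and $k\le r$. If $f_k(t)$ is not in the remaining pool, it belongs to $Y'_k$. Otherwise, monotonicity of $f_k$ gives $f_k(t)=f_k(L+1)$. If this element lies in $I$, it again belongs to $Y'_k$. If it lies after $I$, then $Y'_k$ contains an element of $I$, which is at least as cheap by the second relation. Thus (9) holds. □

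## References

Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., & Rosenschein, J. S. (2009). The cost of stability in coalitional games. In *Algorithmic Game Theory (SAGT 2009)* (pp. 122–134). Berlin: Springer.

Bondareva, O. N. (1963). Some applications of linear programming methods to the theory of cooperative games. *Problemy Kibernetiki*, 10, 119–139.

Chen, X., & Zhang, J. (2009). A stochastic programming duality approach to inventory centralization games. *Operations Research*, 57, 840–851.

Chen, X., & Zhang, J. (2016). Duality approaches to economic lot-sizing games. *Production and Operations Management*, 25, 1203–1215.

Gopaladesikan, M., Uhan, N. A., & Zou, J. (2012). A primal-dual algorithm for computing a cost allocation in the core of economic lot-sizing games. *Operations Research Letters*, 40, 453–458.

Guan, Y., Ahmed, S., Miller, A. J., & Nemhauser, G. L. (2006). On formulations of the stochastic uncapacitated lot-sizing problem. *Operations Research Letters*, 34, 241–250.

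Guan, Y., & Miller, A. J. (2008). Polynomial-time algorithms for stochastic uncapacitated lot-sizing problems. *Operations Research*, 56, 1172–1183.

Owen, G. (1975). On the core of linear production games. *Mathematical Programming*, 9, 358–370.

Shapley, L. S. (1967). On balanced sets and cores. *Naval Research Logistics Quarterly*, 14, 453–460.

Toriello, A., & Uhan, N. A. (2014). Dynamic cost allocation for economic lot sizing games. *Operations Research Letters*, 42, 82–84.

Toriello, A., & Uhan, N. A. (2017). Dynamic linear programming games with risk-averse players. *Mathematical Programming*, 163, 25–56.

van den Heuvel, W., Borm, P., & Hamers, H. (2007). Economic lot-sizing games. *European Journal of Operational Research*, 176, 1117–1130.

Wagner, H. M., & Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5, 89–96.

Zhao, C., & Guan, Y. (2014). Extended formulations for stochastic lot-sizing problems. *Operations Research Letters*, 42, 278–283.

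Zhou, Z., & Guan, Y. (2013). Two-stage stochastic lot-sizing problem under cost uncertainty. *Annals of Operations Research*, 209, 207–230.
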